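\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Iver}{I_{\mathrm{ver}}}
\newcommand{\Gain}{\mathrm{Gain}}

\title{\textsc{One Inequality, Used Twice}:\\ A Short Proof of the JaKoB Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker screens $K$ records with a signal of quality $J$ and can afford to verify $B$ of them. You's JaKoB scaling law states that screening adds at most order $\sqrt{JKB}$ to the linear baseline for information gain, and that verifying the top $B$ scores attains this order when screening is weak. We give a short, self-contained proof of both halves, with the original constants. It rests on one Cauchy--Schwarz bound for the score fluctuation inside an arbitrary random set of records. Applied to the verified set, the bound gives the converse. Applied to the few records on which the top-$B$ rule and a fixed threshold disagree, it reduces achievability to a calculation for a single record. No limit theorem for order statistics is needed. The proof also removes the third-moment hypothesis and gives an explicit finite-length error.
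\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and key problem}

When there are more records than anyone can check, a cheap score has to decide which ones receive attention. You~\cite{you2026} models this situation as \emph{attention-constrained inference} (ACI). Each of $K$ records is informative with probability $p$, and screening reveals $J$ bits about whether it is. At most $B$ records are then verified. An informative one, taken alone, supplies $\Iver$ bits about a latent state.

The main result of~\cite{you2026} is the \emph{JaKoB scaling law} for the resulting reduction in log-loss:
\[
\Gain\;\approx\;\Iver\big(Bp+c\sqrt{JKB}\big).
\]
It consists of a converse with $c=\sqrt{(\ln 2)/2}$, valid for every policy \cite[Theorem~6]{you2026}, and an achievability theorem with an explicit constant $c_G(p,\alpha)$, valid for weak screening with $B/K\to\alpha$ \cite[Theorem~10]{you2026}.

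The obstacle in both directions is that records compete for the budget, so whether one is verified depends on the scores of all the others. The original proof treats this dependence by two separate arguments. For the converse, it passes to a randomly indexed record and applies data processing. For achievability, it proves a law of large numbers for the top order statistics and strengthens it by uniform integrability. We show that one elementary inequality does both jobs.

\subsection{Main contributions}

\textbf{One inequality for every selection.}
Let $\eta_i$ be the posterior probability, after screening, that record $i$ is informative. For any random set $\cA$ of records, however it is chosen,
\[
\E\sum_{i\in\cA}|\eta_i-p|\;\le\;\sqrt{\tfrac{\ln 2}{2}\,JK\,\E|\cA|}.
\]
The proof takes a few lines (Lemma~\ref{lem:set}). Choosing $\cA$ to be the verified set gives the converse (Theorem~\ref{thm:converse}).

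\medskip\noindent
\textbf{Achievability from the same inequality.}
The top-$B$ set and the set of scores above the $(1-\alpha)$-quantile are nested. They therefore differ only by a binomial fluctuation, of expected size $O(\sqrt K)$. By the same inequality, so small a set contributes $o(\sqrt{JKB})$. The threshold rule treats each record separately, and its value follows by dominated convergence (Theorem~\ref{thm:achievability}).

\medskip\noindent
\textbf{Full strength under weaker hypotheses.}
The converse covers both latent-state models of~\cite{you2026} and all randomized policies. Achievability holds as an asymptotic equality, with no relation imposed between the screening strength and $K$. It needs two moments of the score instead of three.

\subsection{Paper organization}

Section~\ref{sec:related} credits the ingredients, and Section~\ref{sec:model} fixes the model. The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} compares the two proofs. The complete argument is in Appendix~\ref{app:proofs}. Appendix~\ref{app:calibration}, which the argument does not use, settles a normalization issue in the weak-screening model.

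\section{Related Work}
\label{sec:related}

The model, the scaling law and its constants are due to You~\cite{you2026}, whose proof is the only earlier one we know that covers both directions. Our individual tools are classical. The contribution is their arrangement, in particular the reuse of the converse estimate as the error bound for achievability.

\subsection{Information bounds on selection}

Russo and Zou~\cite{russo2020} and Xu and Raginsky~\cite{xu2017} control the bias of a data-dependent choice by mutual information. Their method offers another route to the bound on the number of informative verifications: apply \cite[Lemma~1]{xu2017} to the centered count. That route relies on the Donsker--Varadhan formula, Hoeffding's lemma, data processing and additivity of information across records. Zhang et al.~\cite{zhang2026} prove a related square-root ceiling for selection under partial verification, assuming sub-Gaussian utilities. These upper bounds do not supply the achievability constant.

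We use Cauchy--Schwarz followed by the binary Pinsker inequality. This pairing is familiar from the analysis of Thompson sampling by Russo and Van Roy~\cite{russo2016}.

\subsection{Order statistics and thresholds}

Bounding expected order statistics by Cauchy--Schwarz goes back at least to Gumbel~\cite{gumbel1954} and Hartley and David~\cite{hartley1954}. Arnold and Groeneveld~\cite{arnold1979} give mean--variance bounds for linear combinations of order statistics, and the Cauchy--Schwarz step of Lemma~\ref{lem:set} is of this kind.

The passage from an empirical cutoff to a population quantile is standard for trimmed means and selection differentials~\cite{stigler1973,nagaraja1982}. It also appears in the benchmark of \cite[Corollary~18]{you2026}, where it is justified through convergence of the empirical quantile. We never locate the empirical cutoff, and only count the records between it and the threshold.

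\subsection{From log-loss to scores}

The conditioning in Lemma~\ref{lem:score} and its equality case come from the achievability proof in~\cite{you2026}. Information is subadditive over conditionally independent observations~\cite{cover2006}, so the same conditioning also serves the converse. We prove the two cases together.

\section{System Model}
\label{sec:model}

We work in the haystack model of~\cite{you2026}. Information is measured in bits, and $[K]=\{1,\dots,K\}$. The latent state $\Theta$ takes finitely many values. Observations may lie in any standard Borel spaces.

\subsection{Screening and verification}

\begin{assumption}[Screening]
\label{asmp:screening}
Record $i\in[K]$ has a type $T_i\in\{0,1\}$ and a screening statistic $Z_i$. The pairs $(T_i,Z_i)$ are i.i.d.\ copies of $(T,Z)$ and are jointly independent of $\Theta$. We set $p:=\Prob(T=1)\in(0,1)$ and $J:=\I(T;Z)$.
\end{assumption}

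The \emph{score} of record $i$ is $\eta_i:=\Prob(T_i=1\mid Z_i)$, and $\eta$ denotes a generic score. Mutual information is the mean divergence of the posterior from the prior, so
\begin{equation}
\label{eq:J}
J\ln 2=\E\,d(\eta),
\qquad
d(x):=x\ln\frac{x}{p}+(1-x)\ln\frac{1-x}{1-p}.
\end{equation}

\begin{assumption}[Verification]
\label{asmp:verification}
Verifying record $i$ reveals $(T_i,V_i)$. Given $(\Theta,T^K,Z^K)$, the outputs $V_i$ are drawn independently from a common channel, in one of two ways.
\begin{itemize}
\item \emph{Global model:} the channel input is $(\Theta,T_i)$.
\item \emph{Decoupled model:} $\Theta=(\Theta_1,\dots,\Theta_K)$ has i.i.d.\ coordinates with a fixed prior, and the channel input is $(\Theta_i,T_i)$.
\end{itemize}
In both models $\I(\Theta;V_i\mid T_i=0)=0$, and we set $\Iver:=\I(\Theta;V_i\mid T_i=1)$.
\end{assumption}

In the decoupled model $\Iver=\I(\Theta_i;V_i\mid T_i=1)$, which does not depend on $K$.

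\subsection{Policies and log-loss}

\begin{definition}[Policy and gain]
\label{def:policy}
A policy with budgets $(K,B)$ chooses a set $\cB\subseteq[K]$ with $|\cB|\le B$, as a function of $Z^K$ and of private randomness independent of $(\Theta,T^K,Z^K,V^K)$. Its Bayes log-loss and its gain are
\[
D(K,B):=\Hh(\Theta\mid Z^K,\cB,T_{\cB},V_{\cB}),
\qquad
\Gain:=\Hh(\Theta)-D(K,B).
\]
\end{definition}

\section{Main Theoretical Results}
\label{sec:theory}

\subsection{The converse from a bound on random sets}

Our first step expresses the gain through the scores. After it, the latent state and the verification channel play no further role.

\begin{lemma}[Gain as a sum of scores]
\label{lem:score}
Under Assumptions~\ref{asmp:screening} and~\ref{asmp:verification}, every policy satisfies
\[
\Gain\;\le\;\Iver\,\E\sum_{i\in\cB}\eta_i,
\]
with equality in the decoupled model.
\end{lemma}

The next lemma limits how far such a sum can move from its baseline.

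\begin{lemma}[Random-set bound]
\label{lem:set}
Under Assumption~\ref{asmp:screening}, every random set $\cA\subseteq[K]$ satisfies
\[
\E\sum_{i\in\cA}|\eta_i-p|\;\le\;\sqrt{\frac{\ln 2}{2}\,JK\,\E|\cA|}.
\]
\end{lemma}

Lemma~\ref{lem:set} controls absolute deviations and involves only the expected size of $\cA$. These two features will let us reuse it as an error estimate. Its first use, with $\cA=\cB$, is the converse.

\begin{theorem}[JaKoB converse]
\label{thm:converse}
Under Assumptions~\ref{asmp:screening} and~\ref{asmp:verification}, in either model, every policy with budgets $(K,B)$ satisfies
\[
\Gain\;\le\;\Iver\Big(Bp+\sqrt{\tfrac{\ln 2}{2}\,JKB}\Big).
\]
\end{theorem}

This is \cite[Theorem~6]{you2026}.

\subsection{Achievability from the same bound}

For the other direction we let the screening signal become weak.

\begin{assumption}[Weak screening]
\label{asmp:weak}
The prevalence $p$ is fixed, and the screening channel depends on $\varepsilon>0$ through
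\[
\ln\frac{\eta}{1-\eta}=\ln\frac{p}{1-p}+\varepsilon\,(G+b_\varepsilon).
\]
Here $G$ has a fixed continuous distribution with $\E G=0$ and $\E G^2=1$, and the constants $b_\varepsilon$ tend to $0$ as $\varepsilon\to0$.
\end{assumption}

The hypothesis in \cite[Assumption~8]{you2026} is the special case $b_\varepsilon=0$ with $\E|G|^3<\infty$. We allow the shift because the identity $\E\eta=p$ requires one when $p\ne1/2$; see Appendix~\ref{app:calibration}.

For $\alpha\in(0,1)$, let $q_\alpha$ be the $(1-\alpha)$-quantile of $G$. Continuity gives $\Prob(G\ge q_\alpha)=\alpha$. As in~\cite{you2026}, put
\[
m_G(\alpha):=\frac1\alpha\,\E\big[G\,\ind\{G\ge q_\alpha\}\big],
\qquad
c_G(p,\alpha):=\sqrt{2\ln 2\;p(1-p)\,\alpha}\;m_G(\alpha).
\]

\begin{theorem}[JaKoB achievability]
\label{thm:achievability}
Let Assumptions~\ref{asmp:screening}, \ref{asmp:verification} and~\ref{asmp:weak} hold in the decoupled model. Fix $\alpha\in(0,1)$, let $B=\lfloor\alpha K\rfloor$, and verify the $B$ highest-scoring records. As $\varepsilon\to0$ and $K\to\infty$, at arbitrary relative rates,
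\[
\Gain\;=\;\Iver\big(Bp+c_G(p,\alpha)\sqrt{JKB}\big)+o\big(\sqrt{JKB}\big).
\]
\end{theorem}

Theorem~\ref{thm:achievability} implies \cite[Theorem~10]{you2026}, which asserts the lower bound with the main term replaced by its minimum with $\Hh(\Theta)$. Together, the two theorems recover the tightness statement \cite[Corollary~11]{you2026}.

\begin{corollary}[The square-root order is tight]
\label{cor:tight}
In the setting of Theorem~\ref{thm:achievability}, we have $c_G(p,\alpha)>0$, and the supremum $\Gain^\star$ of the gain over policies with budgets $(K,B)$ satisfies
\[
\Iver\big(c_G(p,\alpha)-o(1)\big)\sqrt{JKB}
\;\le\;\Gain^\star-\Iver Bp\;\le\;
\Iver\sqrt{\tfrac{\ln 2}{2}\,JKB}.
\]
\end{corollary}

\section{Discussion and Conclusion}
\label{sec:conclusion}

\subsection{Where the simplification comes from}

Cauchy--Schwarz separates the size of a set from the fluctuation of the scores. Once they are separated, it no longer matters how the set depends on the scores. Table~\ref{tab:compare} lists the arguments that this observation, together with the shared Lemma~\ref{lem:score}, replaces. The largest saving is the order-statistics lemma \cite[Lemma~19]{you2026}, whose role is taken by the variance of a binomial count.

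\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.19\linewidth}p{0.43\linewidth}p{0.28\linewidth}}
\toprule
Task & Proof in~\cite{you2026} & This proof\\
\midrule
Reduce the gain to a count & Two entropy computations, one for each direction & One chain-rule identity\\[3pt]
Bound the benefit of selection & Random index, Markov chain, data processing, divergence decomposition, Pinsker & Lemma~\ref{lem:set} (Cauchy--Schwarz, Pinsker)\\[3pt]
Evaluate the top $B$ scores & Quantile sandwich, strong law, limit in the sandwich width, uniform integrability & Lemma~\ref{lem:set} again\\[3pt]
Let $\varepsilon\to0$ & Taylor remainders summed over the selected set; expansion of $J$ using a third moment & Dominated convergence for one record\\
\bottomrule
\end{tabular}
\caption{\textbf{The two proofs, step by step.}}
\label{tab:compare}
\end{table}

\subsection{Limitations and open directions}

As in~\cite{you2026}, achievability concerns decoupled claims and a fixed fraction $\alpha$. We have not revisited the evaluations of $m_G(\alpha)$ for Gaussian and Pareto scores, which are separate from the scaling law. The finite-length estimate~\eqref{eq:finite} below holds for all $\alpha$, $K$ and $\varepsilon$, so it may be a useful starting point for limits in which $\alpha$ also tends to zero.

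\appendix

\section{Proofs for Section~\ref{sec:theory}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:score}}
\begin{proof}
The triple $W:=(Z^K,\cB,T_{\cB})$ is independent of $\Theta$, so $\Gain=\I(\Theta;V_{\cB}\mid W)$. Condition on a value of $W$, and list the verified outputs as $U_1,\dots,U_n$. Under this conditioning $\Theta$ keeps its prior, and the $U_j$ are independent given $\Theta$. The chain rule then gives
\[
\I(\Theta;U^n)
=\sum_{j=1}^n\I(\Theta;U_j\mid U^{j-1})
=\sum_{j=1}^n\I(\Theta;U_j)-\sum_{j=1}^n\I(U^{j-1};U_j).
\]
On the right, the first sum equals $\Iver\sum_{i\in\cB}T_i$. The second is nonnegative, and it vanishes in the decoupled model, where the $U_j$ are independent. Now average over $W$ and use $\E[T_i\mid Z^K,\cB]=\eta_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:set}}
\begin{proof}
We have $d(p)=d'(p)=0$ and $d''(x)=1/(x(1-x))\ge4$, so $d(x)\ge2(x-p)^2$ on $[0,1]$. By Cauchy--Schwarz and~\eqref{eq:J},
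\[
\Big(\E\sum_{i=1}^K\ind\{i\in\cA\}\,|\eta_i-p|\Big)^2
\le\E|\cA|\cdot K\,\E\big[(\eta-p)^2\big]
\le\E|\cA|\cdot K\,\frac{J\ln2}{2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
Since $|\cB|\le B$, we have $\sum_{i\in\cB}\eta_i\le Bp+\sum_{i\in\cB}|\eta_i-p|$. Apply Lemma~\ref{lem:score}, and then Lemma~\ref{lem:set} with $\cA=\cB$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:achievability}}
\label{app:achievability}
\begin{proof}
\emph{Reduction to one record.}
Let $G_i$ be the value of $G$ for record $i$, and set
\[
\cC:=\{i\in[K]:G_i\ge q_\alpha\},
\qquad
\mu_\varepsilon:=\E\big[(\eta-p)\,\ind\{G\ge q_\alpha\}\big].
\]
The score is strictly increasing in $G$, so $\cB$ and $\cC$ are both initial segments of the records ranked by score. Hence one contains the other. Since $|\cC|$ is binomial with parameters $(K,\alpha)$,
\[
\E|\cB\triangle\cC|=\E\big||\cC|-B\big|\le1+\sqrt{\operatorname{Var}|\cC|}\le1+\sqrt{\alpha K}.
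\]
Lemma~\ref{lem:score} gives $\Gain=\Iver\big(Bp+\E\sum_{i\in\cB}(\eta_i-p)\big)$, while $\E\sum_{i\in\cC}(\eta_i-p)=K\mu_\varepsilon$. Lemma~\ref{lem:set} with $\cA=\cB\triangle\cC$ therefore yields
\begin{equation}
\label{eq:finite}
\big|\Gain-\Iver(Bp+K\mu_\varepsilon)\big|
\;\le\;\Iver\sqrt{\tfrac{\ln 2}{2}\,JK\big(1+\sqrt{\alpha K}\big)}.
\end{equation}
The right side is $O(K^{-1/4})\sqrt{JKB}$, uniformly in $\varepsilon$.

\smallskip
\emph{The one-record limit.}
Put $\sigma(x):=1/(1+e^{-x})$, $s:=\ln\frac{p}{1-p}$ and $v:=p(1-p)$, and define
\[
f(t):=\sigma(s+t)-p,
\qquad
h(t):=d(\sigma(s+t)).
\]
Both functions vanish at $0$. We have $0<f'\le1/4$ and $f'(0)=v$. Also $h'(t)=tf'(t)$, because $d'(x)=\ln\frac{x}{1-x}-s$. Integrating from $0$ gives $|f(t)|\le|t|$ and $0\le h(t)\le t^2$ for all $t$, as well as $f(t)\sim vt$ and $h(t)\sim vt^2/2$ as $t\to0$.

At $t=\varepsilon(G+b_\varepsilon)$ we have $f(t)=\eta-p$ and $h(t)=d(\eta)$. Thus $(\eta-p)/\varepsilon\to vG$ and $d(\eta)/\varepsilon^2\to vG^2/2$ pointwise in $G$. Once $|b_\varepsilon|\le1$, both ratios are dominated by the integrable variable $(1+|G|)^2$. By dominated convergence and~\eqref{eq:J},
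\begin{equation}
\label{eq:limits}
\frac{\mu_\varepsilon}{\varepsilon}\to v\,\alpha\,m_G(\alpha),
\qquad
\frac{J}{\varepsilon^2}\to\frac{v}{2\ln2}.
\end{equation}
Neither ratio in~\eqref{eq:limits} depends on $K$, and $K/B\to1/\alpha$. In the joint limit, therefore,
\[
\frac{K\mu_\varepsilon}{\sqrt{JKB}}
=\frac{\mu_\varepsilon}{\sqrt J}\,\sqrt{\frac KB}
\;\to\;\sqrt{2\ln2\;v\,\alpha}\;m_G(\alpha)=c_G(p,\alpha).
\]
With~\eqref{eq:finite}, this proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tight}}
\begin{proof}
The two bounds follow from Theorems~\ref{thm:achievability} and~\ref{thm:converse}. For positivity, write $\alpha\,m_G(\alpha)=\E[(G-q_\alpha)(\ind\{G\ge q_\alpha\}-\alpha)]$. The integrand is positive whenever $G\ne q_\alpha$.
\end{proof}

\section{Calibrating the Weak-Screening Model}
\label{app:calibration}

This appendix explains the shift in Assumption~\ref{asmp:weak}, in the notation of Appendix~\ref{app:achievability}.

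\subsection{Why a shift is needed}

A posterior probability must average to its prior, so $\E\eta=p$. Suppose that $b_\varepsilon=0$. Since $f''$ is bounded and $f''(0)=v(1-2p)$, Taylor's formula and dominated convergence give
\[
\E\eta-p=\E f(\varepsilon G)=\tfrac12\,v(1-2p)\,\varepsilon^2+o(\varepsilon^2).
\]
For a fixed law of $G$ and $p\ne1/2$, the unshifted model thus cannot have prevalence exactly $p$ when $\varepsilon$ is small. One can either adjust the intercept or let the prevalence drift. Our proof covers both choices.

\subsection{Adjusting the intercept}

For each $\varepsilon>0$, the function $\phi_\varepsilon(b):=\varepsilon^{-1}\E f(\varepsilon(G+b))$ is continuous and increases strictly from $-p/\varepsilon$ to $(1-p)/\varepsilon$. It therefore has a unique zero $b_\varepsilon$. For fixed $b$, dominated convergence gives $\phi_\varepsilon(b)\to vb$. Hence, for each $\delta>0$, we eventually have $\phi_\varepsilon(-\delta)<0<\phi_\varepsilon(\delta)$, and so $b_\varepsilon\to0$.

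Take $Z=G$ and $\Prob(T=1\mid Z)=\sigma(s+\varepsilon(G+b_\varepsilon))$. This realizes Assumption~\ref{asmp:weak} for every $p$ and every admissible law of $G$.

\subsection{Letting the prevalence drift}

Alternatively, keep $b_\varepsilon=0$ and regard $p$ as a nominal value, with true prevalence $p_\varepsilon:=\E\eta=p+O(\varepsilon^2)$. Appendix~\ref{app:proofs} uses $J$ only through~\eqref{eq:J}, so it applies verbatim with $\tilde J:=\E\,d(\eta)/\ln2$ in place of $J$. The true mutual information is
\[
J=\tilde J-\frac{d(p_\varepsilon)}{\ln2}=\tilde J-O(\varepsilon^4),
\]
whereas $\tilde J$ has exact order $\varepsilon^2$ by~\eqref{eq:limits}. Thus $J/\tilde J\to1$ and $B(p_\varepsilon-p)=o(\sqrt{JKB})$. The expansion in Theorem~\ref{thm:achievability} therefore holds with the true $J$ and with either $p$ or $p_\varepsilon$.

\begin{thebibliography}{11}

\bibitem{you2026}
L.~You.
Epistemic throughput: Fundamental limits of attention-constrained inference.
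arXiv:2602.09127, 2026.

\bibitem{russo2020}
D.~Russo and J.~Zou.
How much does your data exploration overfit? Controlling bias via information usage.
\emph{IEEE Transactions on Information Theory}, 66(1):302--323, 2020.

\bibitem{xu2017}
A.~Xu and M.~Raginsky.
Information-theoretic analysis of generalization capability of learning algorithms.
In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1705.07809.

\bibitem{zhang2026}
C.~Zhang, T.~Fang, Y.~Wang, D.~Li, B.~Dai, and L.~You.
Best-of-Evidence: Best-of-N selection under partial verification.
arXiv:2607.20950, 2026.

\bibitem{russo2016}
D.~Russo and B.~Van Roy.
An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.

\bibitem{gumbel1954}
E.~J. Gumbel.
The maxima of the mean largest value and of the range.
\emph{Annals of Mathematical Statistics}, 25:76--84, 1954.

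\bibitem{hartley1954}
H.~O. Hartley and H.~A. David.
Universal bounds for mean range and extreme observation.
\emph{Annals of Mathematical Statistics}, 25:85--99, 1954.

\bibitem{arnold1979}
B.~C. Arnold and R.~A. Groeneveld.
Bounds on expectations of linear systematic statistics based on dependent samples.
\emph{Annals of Statistics}, 7(1):220--223, 1979.

\bibitem{stigler1973}
S.~M. Stigler.
The asymptotic distribution of the trimmed mean.
\emph{Annals of Statistics}, 1(3):472--477, 1973.

\bibitem{nagaraja1982}
H.~N. Nagaraja.
Some nondegenerate limit laws for the selection differential.
\emph{Annals of Statistics}, 10(4):1306--1310, 1982.

\bibitem{cover2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\end{thebibliography}

\end{document}
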